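\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Last calls: nearly optimal pairwise kidney exchange\\ when players roughly know each other's pool sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hospitals and countries that share a kidney exchange program can gain by withholding patient-donor pairs, and every strategy-proof mechanism loses a constant fraction of the transplants on some graphs. We show how to avoid this loss when the players, but not the platform, roughly know the sizes of each other's pools. We give an ascending registration protocol that uses no prior and no money. Suppose that each of $n$ players has upper bounds on the sizes of the other pools, and let $D$ be the total amount by which the loosest bounds exceed the true sizes. For 2-way exchanges and arbitrary undominated strategies, the outcome is within $2nD/\delta$ transplants of a maximum matching with probability at least $1-\delta$, whatever the size of the market. This holds on every graph if the players break ties in favor of full registration, and then $D=0$ gives the exact optimum. It also holds for purely selfish players, provided that none can have all her patients matched and none can rule out one more foreign pair compatible only with any given pair of hers. For some priors, every Bayes--Nash equilibrium of every mechanism has a loss linear in $D$. With longer exchanges and verifiable quality weights, the protocol leaves equally few pairs unregistered and is Pareto optimal on the registered ones. In contrast, the simultaneous game of Carvalho and Lodi with priority tie-breaking can have no socially optimal equilibrium, even a correlated one.
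\end{abstract}

\paragraph{Kidney exchange programs (KEPs)} A patient whose willing donor is incompatible with her can swap donors with another patient in the same situation. A KEP collects such pairs and selects disjoint exchanges among them, each a cycle of at most $L$ pairs. For $L=2$, the pairs are the vertices of a graph and the largest number of transplants is given by a maximum matching.

\paragraph{Multi-agent programs} When hospitals or countries merge their pools, each still cares mainly about its own patients and decides which pairs to register. The resulting fragmentation is a documented source of lost transplants~\cite{Agarwal}. Carvalho and Lodi~\cite{CL} end their study of such programs with the problem of finding rules of interaction that implement the social optimum. This problem is the subject of our paper.

\paragraph{Centralized multi-agent KEPs} Roth, S\"onmez and \"Unver~\cite{RSU} showed that a mechanism that always selects a maximum matching cannot be strategy-proof. Deterministic strategy-proof mechanisms cannot guarantee more than $1/2$ of the optimum~\cite{AFKP}, and randomized ones cannot guarantee more than $4/5$~\cite{CFP}. The randomized mechanism of~\cite{AFKP} guarantees $1/2$ for any number of players. Results close to the optimum rely on further structure: dense random graphs built from blood types~\cite{AR,TP}, random ownership of the pairs (for individual rationality)~\cite{Blum}, or a repeated market whose arrival rates are known to the platform~\cite{Hajaj}. Blom, Smeulders and Spieksma~\cite{BSS} treat a different manipulation, the rejection of proposed exchanges.

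\paragraph{Decentralized multi-agent KEPs} Carvalho, Lodi, Pedroso and Viana~\cite{CLPV} let the players choose their internal exchanges simultaneously, after which an independent agent matches the remaining pairs across borders. They proved that, with two players and complete information, some Nash equilibrium is socially optimal. Carvalho and Lodi~\cite{CL} state this for any number of players, observe that it fails with longer exchanges or weights, and suggest correlated equilibria as a remedy for those cases. These statements concern one equilibrium among possibly many, in a game where everybody sees the whole graph.

\paragraph{Cooperative multi-agent KEPs} A parallel literature studies fair and coalitionally stable divisions of the gains from merging pools~\cite{Benedek,CKM,CN}. It takes the pools as known, whereas our concern is to have them revealed.

\paragraph{Our contribution and paper structure} In Section~\ref{sec:card}, we first show that the simultaneous game cannot solve the problem, even for $L=2$: under priority tie-breaking, an instance with four players has no socially optimal correlated equilibrium (Theorem~\ref{thm:ce}). In particular, Theorem~1.2 of~\cite{CL} does not hold as stated.

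We then introduce the \emph{call protocol}. The platform goes through a randomly ordered list of invitations to register more pairs. Whenever one is accepted, it enlarges the current matching without dropping any patient and starts the list again. A player who knows that the protocol will end if she stays silent loses nothing by registering her whole pool. To know this, she needs only upper bounds on the sizes of the other pools. The random order makes it likely that somebody is in this position until very few pairs remain hidden.

Our main result, Theorem~\ref{thm:main}, bounds the loss in terms of the number of players $n$ and the slack $D$ of their bounds. It covers all undominated strategies, so the players need no common prior, no knowledge of the graph and no coordination. It assumes that each player either breaks ties in favor of full registration or always has something that she might gain. For fixed $n$ and a fixed confidence level the loss is $O(D)$. Theorem~\ref{thm:lower} shows that a loss of order $D$ is unavoidable in equilibrium, even for a platform that knows the prior. Proposition~\ref{prop:oneshot} shows that a single simultaneous round followed by a maximum matching is not enough, even when $D=0$.

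Section~\ref{sec:weights} treats private patient priorities, for which the same guarantee holds, and longer exchanges with verifiable weights, for which we obtain Pareto optimality on the registered pairs. Section~\ref{sec:random} considers pairs that arrive independently on an arbitrary graph. There, a small reward per registered pair gives a loss of square-root order, up to logarithms and for fixed $n$, in every Bayes--Nash equilibrium. Section~\ref{sec:conclusions} lists open questions.

A platform that knew the pool sizes itself, and could commit to excluding a player who falls short, could simply impose quotas. The credits of~\cite{Hajaj} use knowledge of this kind. Our platform has only a crude cap on the sizes, which does not enter the guarantee, and it excludes nobody.

Several ideas come from elsewhere. Implementation in undominated strategies is studied in~\cite{Jackson,BLP}, and implementation with hard evidence, under complete information, in~\cite{BPL,KT}. Our tie-breaking assumption is a form of partial honesty~\cite{DS}. Irrevocable promises recall clinching in ascending auctions~\cite{Ausubel}, and the comparison in Lemma~\ref{lem:last} is of the kind used for obvious dominance~\cite{Li}. The random order is used much as in min-wise hashing~\cite{Broder}. Both lower bounds start from the example of~\cite{RSU}.

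\section{Cardinality game}\label{sec:card}

\subsection{Preliminaries}

Let $N=\{1,\ldots,n\}$, with $n\ge2$, be the set of players. A \emph{market} is a graph $G=(V,E)$ whose vertices are partitioned into pools $V^1,\ldots,V^n$. Vertices are patient-donor pairs and edges are feasible 2-way exchanges. An edge is \emph{internal} if both ends lie in one pool, and \emph{international} otherwise. We write $m_p=|V^p|$ and $m=|V|$.

The utility $u_p(M)$ of player $p$ for a matching $M$ is the number of vertices of $V^p$ that $M$ covers. A \emph{social optimum} is a maximum matching of $G$, and $\OPT$ is the number of vertices that it covers. The \emph{loss} of $M$ is $\OPT-2|M|$. As in~\cite{CL}, the platform is called the independent agent (IA).

We keep the usual conventions of the withholding model~\cite{AFKP}. A player can hide pairs but cannot invent them, the compatibilities of registered pairs are verifiable, and the exchanges finally selected by the IA are binding. We use one fact from matching theory: augmenting paths turn any matching, in polynomial time, into a maximum matching that covers all the vertices covered before~\cite{Edmonds}.

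\subsection{$N$ players moving simultaneously}

In the game \#-KEG of~\cite{CL}, the market is known and each player $p$ selects an internal matching $M^p$. The IA then selects a maximum matching of international edges on the remaining vertices. Under \emph{priority tie-breaking}, it covers as many vertices of player 1 as possible, then of player 2, and so on.

\begin{theorem}\label{thm:ce}
There is a \#-KEG with four players and priority tie-breaking in which every correlated equilibrium has positive expected loss. In particular, no pure or mixed Nash equilibrium of this game is socially optimal.
\end{theorem}
\begin{proof} See Appendix~\ref{app:ce}. \end{proof}

By adding isolated vertices, the priority order can be made to follow the pool sizes, which is the rule proposed in~\cite{CL}.

\subsection{Market design: the call protocol}

The IA is given an integer $K$ that bounds the size of every pool. It may be arbitrarily loose. A \emph{call} is an element $(p,j)$ of $N\times\{1,\ldots,K\}$, and it invites player $p$ to bring her number of registered pairs up to $j$. Let $R$ be the set of pairs registered so far and let $r_p=|R\cap V^p|$. The call $(p,j)$ is \emph{pending} if $j>r_p$, and \emph{feasible} if $j\le m_p$.

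\begin{enumerate}
\item The IA publishes a uniformly random ordering of the $nK$ calls, called the \emph{list}. It sets $R=\emptyset$ and $M=\emptyset$.
\item The IA reads out the pending calls from the top of the list. At call $(p,j)$, player $p$ either \emph{declines} or \emph{answers}. To answer, she registers further pairs so that $r_p\ge j$. She may then add to $M$ any internal matching on her registered pairs that are not covered by $M$.
\item After an answer, the IA augments $M$ to a maximum matching of $G[R]$, keeping all covered vertices covered. It publishes $M$ and restarts Step 2 from the top.
\item When the end of the list is reached, the protocol \emph{closes} and $M$ is carried out. Each player may add any internal matching on her uncovered pairs, registered or not.
\end{enumerate}

The IA may break ties in Step 3 by any deterministic rule, for instance by medical priority. There are at most $m$ answers, so it runs in time polynomial in $n$ and $K$. Participation is safe. A player who answers her first feasible call with her whole pool and a maximum internal matching obtains at least what she would obtain alone.

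\begin{example}\label{ex:rsu}
Take the market of~\cite{RSU}: the path $1,2,\ldots,7$ with $V^1=\{1,4,5,6\}$ and $V^2=\{2,3,7\}$. Suppose that only $1$, $4$ and $7$ are registered. Each player would like the other to go next. If player 2 registers $2$ and $3$, then vertex $1$ is secured, and if player 1 registers $5$ and $6$, then vertex $7$ is secured.

If the pool sizes are known, the owner of the last pending feasible call cannot gain by waiting. Say that this is player 2 and that she registers $2$ and $3$. The IA selects $\{(1,2),(3,4)\}$. Player 1 now has nothing to wait for, and the outcome is the optimum $\{(1,2),(3,4),(5,6)\}$.
\end{example}

\paragraph{Information} Before the list is drawn, player $p$ knows her own pool and has a finite set $\Omega_p$ of markets that she considers possible. It contains the true market, and all its members agree on her pool. For $q\ne p$, let $\beta^p_q\le K$ be the largest size of the pool of $q$ in a market of $\Omega_p$. The \emph{slack} is
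\[
D=\sum_{q\in N}(\beta_q-m_q),\qquad\text{where}\quad \beta_q=\max_{p\ne q}\beta^p_q .
\]
Nobody needs to know $D$ or the bounds held by somebody else. During the protocol, a player sees the list, all answers and refusals, the matching $M$, and the graph induced by $R$ and her own pool.

A strategy $\sigma'$ of player $p$ \emph{dominates} $\sigma$ if it is at least as good for her in every market of $\Omega_p$, for every list and against all strategies of the others, and is strictly better in at least one such case. Undominated strategies exist by finiteness.

\paragraph{Indifference} Some assumption on indifferent players is needed for any voluntary mechanism. If one player owns exactly the two middle vertices of a path on four vertices, then staying out is optimal for her and loses half of the transplants. Strategy-proof mechanisms deal with this by supposing that an indifferent player reports truthfully. We can work with either of the following conditions.
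\begin{description}
\item[(T) Tie-breaking.] Player $p$ maximizes $u_p$. Among outcomes with equal $u_p$, she strictly prefers those in which she has registered her whole pool.
\item[(S) Something to gain.] Player $p$ cares only about $u_p$, and no matching of the true market covers all of $V^p$. For each $v\in V^p$, the set $\Omega_p$ contains a market obtained from the true one by giving some other player one more pair, compatible only with $v$.
\end{description}

\begin{theorem}\label{thm:main}
Suppose that every player satisfies \textup{(T)} or \textup{(S)} and uses an undominated strategy in the call protocol. Let $h$ be the number of unregistered pairs when the protocol closes. Then
\begin{equation}\label{eq:tail}
\Pr[h\ge k]\le\frac{nD}{k+D}\qquad\text{for every integer }k\ge1,
\end{equation}
where the probability is over the list, and the loss is at most $2h$. Consequently:
\begin{enumerate}
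\item if $D=0$, the outcome is always a social optimum;
\item for every $\delta\in(0,1)$, the loss is at most $2nD/\delta$ with probability at least $1-\delta$;
\item if $D\ge1$, the expected loss is at most $2nD\ln(1+m/D)$.
\end{enumerate}
\end{theorem}

The proof rests on one notion. A pending feasible call $(p,j)$ is a \emph{last call} if every pending call $(q,i)$ after it in the list satisfies
\[
i>m_p\ \text{ if } q=p,\qquad\qquad i>\beta^p_q\ \text{ if } q\ne p .
\]
Player $p$ can recognize a last call from her own information.

Given a strategy $\sigma$ of player $p$, define $\sigma^+$ as follows. It agrees with $\sigma$ until $\sigma$ is about to decline a last call. Let $Y$ be the internal matching that $\sigma$ would add in Step 4 if this call and all later ones were declined. Then $\sigma^+$ answers the call, registers all of $V^p$ and adds $Y$ to $M$.

We isolate the two properties of the protocol that the argument uses.
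\begin{description}
\item[(P1)] No step lowers $u_p(M)$, and exchanges that contain no pair of $p$ do not affect it.
\item[(P2)] Suppose that $v\in R\cap V^p$ is uncovered, and that another player answers by registering a single pair $z$, compatible only with $v$. Then Step 3 strictly raises $u_p(M)$.
\end{description}
Property (P1) is immediate. For (P2), the matching $M\cup\{(v,z)\}$ is larger than $M$, which was maximum before $z$ arrived. Hence the new maximum matching covers $z$, and therefore $v$.

\begin{lemma}\label{lem:last}
Fix a market in which $m_q\le\beta^p_q$ for all $q\neq p$, a list, and strategies of the other players. If $\sigma$ declines no last call, then $\sigma$ and $\sigma^+$ produce the same play. Otherwise, $\sigma^+$ gives at least the same value of $u_p$ as $\sigma$, and $V^p$ ends up fully registered under $\sigma^+$ but not under $\sigma$.
\end{lemma}
\begin{proof}
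The first claim holds by definition. Suppose that $\sigma$ declines a last call $(p,j)$ when the current matching is $M$. No later pending call is feasible, so the protocol closes. Player $p$ obtains $u_p(M\cup Y)$, and $r_p<j\le m_p$. Under $\sigma^+$, the current matching becomes $M\cup Y$, and by (P1) her utility never falls afterwards.
\end{proof}

\begin{lemma}\label{lem:undominated}
If player $p$ satisfies \textup{(T)} or \textup{(S)} and $\sigma$ is undominated, then $\sigma$ declines no last call in any play of the true market.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:last}, $\sigma^+$ is at least as good as $\sigma$ throughout $\Omega_p$. Suppose that $\sigma$ declines a last call in some play of the true market, with current matching $M$. It suffices to find one case in which $\sigma^+$ is strictly better. Under (T), this play is such a case.

Under (S), let $M'$ be the matching published after $\sigma^+$ answers that call. Some $v\in V^p$ is not covered by $M'$. Take the market of $\Omega_p$ in which a player $q$ has one more pair $z$, compatible only with $v$. Use the same list, and let the other players act as before up to the call in question, so that player $p$ observes the same history. After that, let them decline everything, except that $q$ answers the call $(q,r_q+1)$ by registering $z$ if it is read out again. This call exists because $r_q+1\le\beta^p_q\le K$.

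Under $\sigma$, the protocol closes and player $p$ obtains $u_p(M\cup Y)$. Under $\sigma^+$, the list restarts and $z$ is registered. By (P2) and (P1), she obtains more than $u_p(M')$, which is at least $u_p(M\cup Y)$.
\end{proof}

Thus a selfish player answers a last call because doing so is free of risk and keeps the protocol open. It remains to show that last calls keep occurring while many pairs are hidden.

\begin{lemma}\label{lem:list}
Fix a market and bounds with $m_q\le\beta^p_q$ for all $p\ne q$. There is a function $h^*$ of the list such that $h\le h^*$ in every play in which no last call is declined, and $\Pr[h^*\ge k]\le nD/(k+D)$ for every integer $k\ge1$.
\end{lemma}
\begin{proof}
Say that $(q,i)$ is a \emph{phantom} if $m_q<i\le\beta_q$. There are $D$ phantoms. A feasible call is \emph{early} if some phantom comes after it in the list, and \emph{late} otherwise. For each player $p$, inspect the calls
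\[
(p,m_p),\ (p,m_p-1),\ \ldots,\ (p,1)
\]
in this order, and stop at the first late one. Let $h^*_p$ be the number of early calls met, and put $h^*=\sum_p h^*_p$.

Suppose that $m_p-r_p>h^*_p$ for some $p$ when the protocol closes. Then $(p,m_p-h^*_p)$ is pending, feasible and late. Hence the last pending feasible call of the list, say $(q,j)$, is also late. A pending call $(q',i)$ after it is neither feasible nor a phantom, so $i>\beta_{q'}$. Therefore $(q,j)$ is a last call, and it was declined in the final reading of the list. This proves the first claim.

If $D=0$, then $h^*=0$. Let $D\ge1$. Generate the list by giving the calls independent uniform labels in $[0,1]$ and sorting them in increasing order. Reveal the labels of the phantoms first. Then carry out the inspection for $p=1,\ldots,n$, and let $\xi_1,\xi_2,\ldots$ be the labels met. When the inspection ends, continue the sequence with fresh uniform labels. The next call to inspect depends only on labels already revealed, so the $\xi_i$ are independent, uniform, and independent of the labels of the phantoms.

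Suppose that $h^*\ge k$. Each late call ends the inspection for one player, so at most $n-1$ late calls are met before the $k$-th early one. Thus at least $k$ of $\xi_1,\ldots,\xi_{k+n-1}$ lie below the largest phantom label, and at most $n-1$ lie above it. Among these labels and those of the phantoms, one of the $n$ largest then belongs to a phantom. By symmetry, a given phantom is among the $n$ largest with probability $n/(k+n-1+D)$. A union bound over the $D$ phantoms finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:undominated} and~\ref{lem:list} give~\eqref{eq:tail}. At most $h$ edges of a social optimum meet an unregistered pair, and the final $M$ is a maximum matching of $G[R]$. Hence the loss is at most $2h$. Item 1 follows by taking $k=1$, and this also gives item 2 when $D=0$. For $D\ge1$, item 2 follows by taking $k=\lceil nD/\delta\rceil$, and item 3 from
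\[
\E[h]\le\sum_{k=1}^{m}\frac{nD}{k+D}\le nD\ln\Big(1+\frac mD\Big).\qedhere
\]
\end{proof}

\subsection{Limits of market design}

The guarantee also has an equilibrium form. Suppose that the market is drawn from a prior under which the bounds always hold, and that player $p$ maximizes the expectation of $u_p+\varepsilon r_p$ for some $\varepsilon>0$. By Lemma~\ref{lem:last}, a best response declines a last call with probability zero. Hence~\eqref{eq:tail} holds, given the market and the bounds, in every Bayes--Nash equilibrium.

No mechanism can improve on the linear dependence on $D$, even if it is tailored to the prior and judged by its best equilibrium. Here a \emph{mechanism} is any game with three properties: a player can imitate any strategy available to a subset of her pool, the IA matches only registered pairs, and a player can afterwards match her uncovered pairs internally.

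\begin{theorem}\label{thm:lower}
For every $k\ge1$, there is a prior on two-player markets, with independent private pools and slack always at most $4k$, with the following property. For payoffs $u_p+\varepsilon r_p$ with $\varepsilon\ge0$, every Bayes--Nash equilibrium of every mechanism has expected loss at least $(1-14\varepsilon)k/8$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

Nor does knowledge of the sizes suffice by itself. Call a mechanism \emph{one-shot} if the players simultaneously submit subsets of their pools and messages from a finite set, the IA selects a possibly random maximum matching of the submitted pairs, and each player then adds a maximum matching of her uncovered pairs.

\begin{proposition}\label{prop:oneshot}
Consider two players who satisfy \textup{(T)} and know the exact size of the other pool, but nothing else about it. For every one-shot mechanism and every $k\ge1$, some market with $8k$ pairs has a profile of undominated strategies with expected loss at least $k/3$.
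\end{proposition}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

For these same players, the call protocol has no loss.

\section{Priorities, quality and longer exchanges: what changes?}\label{sec:weights}

Lemmas~\ref{lem:last} and~\ref{lem:undominated} use only (P1) and (P2), and Lemma~\ref{lem:list} does not involve utilities. So~\eqref{eq:tail} extends to any setting with these two properties.

A first setting is that of priorities among patients. Carvalho and Lodi point out that players may misreport weights~\cite{CL}. If a player cares about who is transplanted, but not about which donor is used, the call protocol needs no report from her.

\begin{corollary}
For 2-way exchanges, Theorem~\ref{thm:main} remains true when each $u_p$ is an arbitrary strictly increasing function of the set of covered vertices of $V^p$, unknown to the IA and to the other players. The loss is still measured in transplants.
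\end{corollary}
\begin{proof}
The set of covered vertices only grows, which gives (P1). In the situation of (P2), it gains $v$.
\end{proof}

Next, let the exchanges be cycles of at most $L$ pairs, and call a set of disjoint exchanges a \emph{plan}. An exchange $e$ has a weight $w^p_e>0$ for each player $p$ with a pair in $e$, and weight $0$ for the others. The utility of $p$ for a plan $M$ is $\sum_{e\in M}w^p_e$. We assume that the weights are \emph{verifiable}, that is, the IA can compute them for registered pairs.

The social optimum is now out of reach for voluntary mechanisms, since it can give a player less than she obtains alone. With unit weights per transplant and $L\geq 3$, individually rational mechanisms cannot guarantee more than $1/(L-1)$ of it~\cite{AR}. We therefore aim at Pareto optimality.

Replace matchings by plans in the protocol and in (S), where the only exchange of the extra pair is now the 2-way exchange with $v$. In Step 3, the IA first adds exchanges among uncovered registered pairs for as long as possible. It then selects, among the plans on $R$ that lower nobody's utility, one of maximum total weight.

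\begin{theorem}\label{thm:general}
Let $L\ge2$ and let the weights be positive and verifiable. If every player satisfies \textup{(T)} or \textup{(S)} and uses an undominated strategy, then~\eqref{eq:tail} holds. The final plan of the IA is Pareto optimal among the plans on the registered pairs, and it has at least $\OPT/L-h$ transplants, where $\OPT$ is the largest number of transplants in any plan. If $D=0$, the outcome is Pareto optimal in the whole market.
\end{theorem}
\begin{proof}
Property (P1) holds by construction. After Step 3, the plan is Pareto optimal on $R$, because a Pareto improvement would meet the same constraints with a larger total weight. Since the weights are positive, no exchange can be added to it. In the situation of (P2), the exchange between $v$ and $z$ is therefore the only one that can be added. The first part of Step 3 adds it, which strictly raises $u_p$, and the second part does not lower $u_p$. This proves (P2), and hence~\eqref{eq:tail}.

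A plan with $\OPT$ transplants has at least $\OPT/L$ exchanges. All but at most $h$ of them lie in $R$, and each of those contains a pair covered by the final plan. Finally, $D=0$ implies $R=V$.
\end{proof}

We do not claim that this version of Step 3 runs in polynomial time.

\section{Random pools}\label{sec:random}

In practice, a good bound on the size of a pool holds with high probability rather than with certainty. A small reward for registration absorbs the difference. We return to 2-way exchanges and to the utilities of Section~\ref{sec:card}.

Fix an arbitrary graph on $K\ge3$ potential pairs, divided arbitrarily among the players. Each potential pair is present independently, with its own probability. The market is the graph induced by the pairs that are present, and each player learns only her own pool. The IA knows neither the graph nor the probabilities.

\begin{theorem}\label{thm:random}
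Let each player $p$ maximize the expectation of $u_p+\varepsilon r_p$, where $0<\varepsilon\le1$. In every Bayes--Nash equilibrium of the call protocol, the expected loss is at most
\[
8n^2\sqrt{K\ln(K/\varepsilon)}\;\ln(1+K).
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:random}. \end{proof}

Equilibria exist because the game is finite. The bound is $O(n^2\sqrt K\log^{3/2}K)$ already for $\varepsilon=1/K^2$, when all rewards together are worth at most $1/K$ of a transplant. The graph may be sparse, and the pools may have entirely different compositions.

\section{Conclusions and open questions}\label{sec:conclusions}

For 2-way exchanges and a fixed number of players who satisfy (T) or (S), the cost of withholding can be reduced to the order of their uncertainty about the number of pairs held by the others. They may be arbitrarily uncertain about compatibilities and priorities. The platform achieves this by keeping its promises and by randomizing the order of its invitations.

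Several questions remain. Our bound is useful only when $nD$ is small compared with the optimum, so it suits a few large players better than many small hospitals. We do not know whether the factor $n$, or the logarithm in the expected loss, is necessary. We also give no guarantee when the bounds are far from the truth, and it would be valuable to combine Theorem~\ref{thm:main} with a constant approximation ratio in that case. For longer exchanges, early promises can exclude the individually rational plan of largest weight, and it is open whether that plan can be approached under the same information. Finally, we have not treated unverifiable weights that depend on the donor, or players who may reject the final plan.

\appendix

\section{Proof of Theorem~\ref{thm:ce}}\label{app:ce}

The pools are
\begin{align*}
V^1&=\{c,c',c''\}, & V^2&=\{x,x',a_1,\ldots,a_5\},\\
V^3&=\{y,y_3,y_4,y_5,b_1,\ldots,b_5,s,v,v'\}, & V^4&=\{w,w',w''\}.
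\end{align*}
The internal edges of player 2 join $x$ to $a_1,a_2$ and $x'$ to $a_3,a_4,a_5$. Those of player 3 join $y$ to $b_1,b_2$, and each of $y_3,y_4,y_5$ to each of $b_3,b_4,b_5,s$. The international edges are
\[
a_ib_i\ (1\le i\le5),\quad cb_1,\ cb_2,\quad c'b_3,\ c'b_4,\ c'b_5,\quad c''s,\quad cw,\ c'w',\ c''w'',\quad wv,\ w''v,\ w'v'.
\]
Every edge has exactly one end in $X=\{x,x',b_1,\ldots,b_5,s,w,w',w''\}$, and the matching
\[
\{xa_1,\ x'a_3,\ yb_1,\ a_2b_2,\ y_3b_3,\ y_4b_4,\ a_5b_5,\ y_5s,\ cw,\ c'w',\ c''w''\}
\]
covers $X$. Hence an outcome is optimal exactly when it covers $X$, and $\OPT=22$.

\paragraph{Utilities} Fix $M^2$ and $M^3$, and call a vertex \emph{free} if neither covers it. Call $b_i$ \emph{spare} if it is free and $a_i$ is not, and call $s$ spare if it is free. Each of $c,c',c''$ has at most one spare neighbor.

Since augmentation uncovers no vertex, the choice of the IA is lexicographically best among all international matchings on the free vertices. It covers $c,c',c''$, and it uses every edge $a_ib_i$ with two free ends. Subject to this, the best for player 3 is to match every spare vertex to its neighbor in $V^1$. Then $v$ is covered if and only if $c$ or $c''$ has a spare neighbor, and $v'$ is covered if and only if $c'$ has one. Therefore
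\begin{align*}
u_2&=2|M^2|+|\{i: a_i\text{ and }b_i\text{ are free}\}|,\\
u_3&=6+|M^3|+\mathbf 1[v\text{ is covered}]+\mathbf 1[v'\text{ is covered}].
\end{align*}
In an optimal outcome, $x$ and $x'$ are matched internally. Moreover, $c$ and $c''$ do not both have a spare neighbor, since otherwise $w$ or $w''$ is uncovered. Players 1 and 4 are fully covered, so $u_2+u_3=16$.

Suppose now that some correlated equilibrium is supported on optimal outcomes.

\paragraph{Vertex $s$ is never free} Suppose that player 3 is recommended, with positive probability, a matching $M^3$ that leaves $s$ free. We have $|M^3|\le4$. If equality holds, then $b_3,b_4,b_5$ are all matched internally and $v'$ is uncovered. In either case, obeying gives her at most $11$.

One of $b_1,b_2$ is free, say $b_1$. By optimality it is not spare, so given this recommendation $x$ is always matched to $a_2$. Let player 3 instead match $y$ to $b_1$, and match $y_3,y_4,y_5$ to $s$ and to two of $b_3,b_4,b_5$ chosen uniformly at random. Then $b_2$ is spare, so $v$ is covered. Since $x'$ is always matched, $v'$ is covered with probability $1/3$. She obtains $11+1/3$, a contradiction.

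\paragraph{The two players claim too much} As $s$ is always matched internally, at least one of $b_3,b_4,b_5$ is always free, and so is at least one of $b_1,b_2$. By matching $x$ and $x'$ to uniformly random neighbors, player 2 obtains at least $4+\frac12+\frac23>5$. Player 3 obtains at least $11$ by matching $b_1,b_3,b_4,b_5$ internally and leaving $s$ free. The equilibrium conditions give $\E[u_2+u_3]>16$, a contradiction. \qed

\section{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:oneshot}}\label{app:lower}

Let $G_k$ consist of $k$ disjoint copies of the market of Example~\ref{ex:rsu}. Its optimum is $6k$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Independently, each player has her \emph{full} pool from $G_k$ with probability $3/4$ and a \emph{small} pool otherwise. The small pool of player 1 lacks all copies of $5$ and $6$, and that of player 2 lacks all copies of $2$ and $3$. With the full sizes as bounds, the slack is at most $4k$.

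Fix an equilibrium. Let $\alpha_p$ be the expected number of transplants of player $p$ when both pools are full, so that $\alpha_1+\alpha_2\le6k$. Let $\ell_p$ be the expected loss when only the pool of $p$ is small.

If only the pool of player 1 is small, the edges form $k$ paths $1,2,3,4$. Player 2 obtains at most $2k$, so player 1 obtains at least $2k-\ell_1$. If only the pool of player 2 is small, the edges form $k$ paths $4,5,6,7$. Player 1 obtains at most $3k$, so player 2 obtains at least $k-\ell_2$.

A player with a full pool can imitate her small pool and match the $2k$ hidden pairs internally. This must not be profitable, so
\begin{align*}
\tfrac34\alpha_1+\tfrac14\cdot3k+4k\varepsilon&\ \ge\ \tfrac34(4k-\ell_1)+\tfrac14\cdot2k,\\
\tfrac34\alpha_2+\tfrac14\cdot2k+3k\varepsilon&\ \ge\ \tfrac34(3k-\ell_2)+\tfrac14\cdot2k.
\end{align*}
Adding these inequalities gives $\frac34(\ell_1+\ell_2)\ge k/2-7k\varepsilon$. The expected loss is at least $\frac3{16}(\ell_1+\ell_2)\ge(1-14\varepsilon)k/8$.
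\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oneshot}]
Add $k$ isolated pairs to the pool of player 2 in $G_k$, so that both pools have size $4k$. Suppose that the expected loss is at most $\lambda$ for all markets with two pools of size $4k$ and all undominated strategies.

No undominated strategy withholds more than $\lambda$ pairs. Indeed, the other pool might consist of one pendant neighbor for each pair of the player. That market has a perfect matching, and the neighbor of each withheld pair stays uncovered.

By finiteness, player 1 has an undominated strategy $\sigma$ that is always at least as good as withholding exactly the copies of $5$ and $6$, with some fixed message. Player 2 has an analogous strategy $\tau$ for the copies of $2$ and $3$.

In at least $k-\lambda$ copies, $\tau$ submits both $2$ and $3$. If player 1 withholds exactly the copies of $5$ and $6$, every maximum matching covers $1$ and $4$ in those copies. Hence she obtains at least $4k-2\lambda$ under $(\sigma,\tau)$. Likewise, $\sigma$ submits $4$, $5$ and $6$ in at least $k-\lambda$ copies, so player 2 obtains at least $3k-\lambda$. Thus $7k-3\lambda\le6k$.
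\end{proof}

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

Put $t=\sqrt{K\ln(K/\varepsilon)}\ge\sqrt K$. Define last calls with the bounds
\[
\beta^p_q=\beta_q=\min\{K,\lfloor\E[m_q]+t\rfloor\},
\]
and let $\mathcal G$ be the event that $m_q\le\beta_q$ for all $q$. By Hoeffding's inequality~\cite{Hoeffding}, a sum of at most $K$ independent indicators exceeds its mean by more than $t$ with probability at most $e^{-2t^2/K}$. So $\mathcal G$ fails with probability at most $n\varepsilon^2/K^2$.

Fix an equilibrium, and let $\mathcal T_p$ be the event that player $p$ declines a last call. Let her deviate by replacing each pure strategy $\sigma$ in her mixture with $\sigma^+$. Outside $\mathcal T_p$, nothing changes. On $\mathcal T_p\cap\mathcal G$, she gains at least $\varepsilon$ by Lemma~\ref{lem:last}. On $\mathcal T_p\setminus\mathcal G$, she loses at most $K$ transplants and her reward does not decrease. The deviation is not profitable, so
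\[
\varepsilon\Pr[\mathcal T_p\cap\mathcal G]\le K\cdot\frac{n\varepsilon^2}{K^2}.
\]
Hence the probability that $\mathcal G$ fails or some last call is declined is at most $n\varepsilon^2/K^2+n^2\varepsilon/K\le2n^2/K$. Since $h\le K$, these cases contribute at most $2n^2$ to $\E[h]$.

In all other cases, $h\le h^*$ by Lemma~\ref{lem:list}. The list is independent of the market, so for each market in $\mathcal G$ the expectation of $h^*$ is at most $nD\ln(1+K)$. Moreover,
\[
\E[D\,\mathbf 1_{\mathcal G}]\le\sum_{q\in N}\Big(t+\E\big|m_q-\E[m_q]\big|\Big)\le n\big(t+\sqrt K\big)\le2nt .
\]
Therefore $\E[h]\le2n^2t\ln(1+K)+2n^2\le4n^2t\ln(1+K)$, and the loss is at most $2h$. \qed

\begin{thebibliography}{99}
\small

\bibitem{Agarwal} N. Agarwal, I. Ashlagi, E. Azevedo, C. R. Featherstone, and \"O. Karaduman. Market failure in kidney exchange. \emph{American Economic Review}, 109, 2019.

\bibitem{AFKP} I. Ashlagi, F. Fischer, I. A. Kash, and A. D. Procaccia. Mix and match: A strategyproof mechanism for multi-hospital kidney exchange. \emph{Games and Economic Behavior}, 91:284--296, 2015.

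\bibitem{AR} I. Ashlagi and A. E. Roth. Free riding and participation in large scale, multi-hospital kidney exchange. \emph{Theoretical Economics}, 9:817--863, 2014.

\bibitem{Ausubel} L. M. Ausubel. An efficient ascending-bid auction for multiple objects. \emph{American Economic Review}, 94, 2004.

\bibitem{BLP} M. Babaioff, R. Lavi, and E. Pavlov. Single-value combinatorial auctions and algorithmic implementation in undominated strategies. \emph{Journal of the ACM}, 56, 2009.

\bibitem{BPL} E. Ben-Porath and B. L. Lipman. Implementation with partial provability. \emph{Journal of Economic Theory}, 147, 2012.

\bibitem{Benedek} M. Benedek, P. Bir\'o, W. Kern, D. P\'alv\"olgyi, and D. Paulusma. Partitioned matching games for international kidney exchange. arXiv:2301.13181, 2023.

\bibitem{BSS} D. Blom, B. Smeulders, and F. Spieksma. Rejection-proof mechanisms for multi-agent kidney exchange. \emph{Games and Economic Behavior}, 143:25--50, 2024.

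\bibitem{Blum} A. Blum, I. Caragiannis, N. Haghtalab, A. D. Procaccia, E. B. Procaccia, and R. Vaish. Opting into optimal matchings. In \emph{Proceedings of SODA}, 2017.

\bibitem{Broder} A. Z. Broder, M. Charikar, A. M. Frieze, and M. Mitzenmacher. Min-wise independent permutations. \emph{Journal of Computer and System Sciences}, 60, 2000.

\bibitem{CFP} I. Caragiannis, A. Filos-Ratsikas, and A. D. Procaccia. An improved 2-agent kidney exchange mechanism. \emph{Theoretical Computer Science}, 589, 2015.

\bibitem{CL} M. Carvalho and A. Lodi. Game theoretical analysis of kidney exchange programs. arXiv:1911.09207, 2019. Theorem numbers refer to the version dated December 2020.

\bibitem{CLPV} M. Carvalho, A. Lodi, J. P. Pedroso, and A. Viana. Nash equilibria in the two-player kidney exchange game. \emph{Mathematical Programming}, 161, 2017.

\bibitem{CKM} G. Cs\'aji, T. Kir\'aly, and Z. M\'esz\'aros-Karkus. The NTU partitioned matching game for international kidney exchange programs. arXiv:2409.01452, 2024.

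\bibitem{CN} G. Cs\'aji and T. Nguyen. Core-stable kidney exchange via altruistic donors. arXiv:2602.10725, 2026.

\bibitem{DS} B. Dutta and A. Sen. Nash implementation with partially honest individuals. \emph{Games and Economic Behavior}, 74, 2012.

\bibitem{Edmonds} J. Edmonds. Paths, trees, and flowers. \emph{Canadian Journal of Mathematics}, 17:449--467, 1965.

\bibitem{Hajaj} C. Hajaj, J. P. Dickerson, A. Hassidim, T. Sandholm, and D. Sarne. Strategy-proof and efficient kidney exchange using a credit mechanism. In \emph{Proceedings of AAAI}, 2015.

\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{Jackson} M. O. Jackson. Implementation in undominated strategies: A look at bounded mechanisms. \emph{Review of Economic Studies}, 59, 1992.

\bibitem{KT} N. Kartik and O. Tercieux. Implementation with evidence. \emph{Theoretical Economics}, 7, 2012.

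\bibitem{Li} S. Li. Obviously strategy-proof mechanisms. \emph{American Economic Review}, 107, 2017.

\bibitem{RSU} A. E. Roth, T. S\"onmez, and M. U. \"Unver. Transplant center incentives in kidney exchange. Unpublished manuscript, 2005. The example is reproduced in~\cite{AFKP,CL}.

\bibitem{TP} P. Toulis and D. C. Parkes. Design and analysis of multi-hospital kidney exchange mechanisms using random graphs. \emph{Games and Economic Behavior}, 91, 2015.

\end{thebibliography}

\end{document}
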